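# Removing misclassification bias under prior probability shift at no cost in variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed estimator of Kloos (2021) corrects a classifier-based proportion for misclassification when the base rate changes over time. With two classes and a test set of size $n$, its bias is of order $1/n$. We improve both its bias and its variance. For any number of classes we construct an estimator that attains the Cramér–Rao bound up to $O(n^{-2})$ in large populations and has exponentially small bias. It becomes exactly unbiased if the test set may be extended, and the expected number of extra labels is exponentially small. For two classes and a test set of fixed size, we then determine the exact exponential rate of the smallest worst-case bias among estimators of subexponential magnitude. This rate and the Cramér–Rao bound are attained by a single estimator.

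**Keywords:** Misclassification bias, quantification, prior probability shift, unbiased estimation, minimax bias

## 1. Introduction

A statistical institute that labels a population with a classifier usually wants to publish the share of each class, its *base rate*. Counting the predicted labels gives the wrong shares, because errors in different directions rarely cancel.

As an example, suppose that websites are classified to find the share of retailers with a web shop. The classifier is right for 99% of the retailers that have one and for 60% of the others. If the true share rises from 50% to 90%, the counted share rises from 69.5% to 93.1%. Both the level and the growth are wrong. A hand-labelled test set allows a correction, but it is expensive, so one would like to collect it once and reuse it. This is possible under *prior probability shift*, where the base rate changes and the error rates do not.

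Two corrections are classical. The misclassification estimator [1] inverts the estimated confusion matrix, and the calibration estimator [2] post-stratifies the test set by predicted class. The second is the more precise without a shift [3], but it is inconsistent under a shift [4]. Kloos [5] combined them into the *mixed estimator*. His Theorem 1 approximates its bias and variance, both of order $1/n$. He asks for combinations with uniformly low bias and variance, and for an extension to more classes.

Related work mainly concerns first-order accuracy. Chen et al. [6] identify the efficient correction without a shift. Under a shift, Vaz et al. [7] obtain minimax rates, and Lee et al. [8] and Liu et al. [9] develop semiparametric efficiency theory. These results leave open how small the bias can be. Jackknife or bootstrap corrections of a fixed order reduce it only to a power of $1/n$ [10]. Exact unbiasedness is known in other problems: under sequential binomial sampling [11], including group testing [12], and for a ratio of Gaussian means whose denominator has known sign [13].

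This paper makes two contributions. The first is the *branching estimator*, which works for any number of classes and has the smallest possible first-order variance. Its bias is exponentially small, and is exactly zero if a rarely needed extension of the test set is allowed (Theorem 1). The second is the exact exponent of the smallest worst-case bias for two classes when no extension is allowed (Theorem 2). The variance bound itself is a standard projection. What is new is how far the bias can be reduced while attaining it.

Section 2 sets out the model. Sections 3 and 4 present the two results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Model under prior probability shift

We use the model of [5] with classes $0,\dots,K-1$. Vectors are rows, and $e_i$ is the $i$th unit vector. A unit of true class $Y=i$ receives the predicted class $Z=j$ with probability $p_{ij}$, where $p_{ii}>1/2$. The matrix $P=(p_{ij})$, with rows $P_i$, is therefore invertible. The base rates are $\alpha$ at time 0, with all $\alpha_i>0$, and $\alpha'$ at a later time. Put $\beta=\alpha P$ and $\beta'=\alpha'P$. The target is $\alpha'=\beta'P^{-1}$.

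The labelled units $(Y_k,Z_k)$, $k=1,2,\dots$, are independent draws from time 0. The first $n$ form the test set, with counts $n_{ij}$ and $\hat p_{ij}=n_{ij}/n_{i+}$. The shares of predicted labels in the two populations of size $N$ are $\hat\beta$ and $\hat\beta'$. They have means $\beta$ and $\beta'$ and variances $O(1/N)$. We assume that they are independent of each other and of the labelled units. Theorem 1 of [5] neglects terms of order $1/N$, which amounts to treating $\beta$ and $\beta'$ as known. We call this case $N=\infty$.

Our variance results use the matrices
$$\Sigma_i=\operatorname{diag}(P_i)-P_i^\top P_i,\qquad \Sigma'=\sum_i\alpha_i'\Sigma_i,\qquad D=\operatorname{diag}(\beta),$$
$$V^*=(P^{-1})^\top\Big[\sum_i\frac{\alpha_i'^2}{\alpha_i}\Sigma_i-\Sigma'D^{-1}\Sigma'\Big]P^{-1}.\tag{1}$$

For two classes, $\alpha,\alpha',\beta,\beta'$ and $V^*$ also denote the entries for class 1. Write
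$$J=p_{00}+p_{11}-1,\quad b=\beta(1-\beta),\quad \sigma_i^2=p_{ii}(1-p_{ii}),\quad v=\sum_i\alpha_i\sigma_i^2,\quad v'=\sum_i\alpha_i'\sigma_i^2.$$
Then $V^*=J^{-2}\big[\sum_i\alpha_i'^2\sigma_i^2/\alpha_i-v'^2/b\big]$.

The misclassification estimators $\hat\alpha_p$ and $\hat\alpha_p'$ are the class-1 entries of $\hat\beta\hat P^{-1}$ and $\hat\beta'\hat P^{-1}$. The calibration estimator is $\hat\alpha_c=\sum_j\hat\beta_jn_{1j}/n_{+j}$. The mixed estimator is $\hat\alpha_m'=\hat\alpha_c+\hat\alpha_p'-\hat\alpha_p$. By Theorem 1 of [5], the leading term of its bias is
$$\frac{\alpha'-\alpha}{nJ^2}\Big(\frac{\sigma_0^2}{1-\alpha}+\frac{\sigma_1^2}{\alpha}\Big).\tag{2}$$

## 3. Branching estimator

The bias (2) comes from inverting $\hat P$. We replace the inversion by a procedure in the spirit of the von Neumann–Ulam method [14], in which each misclassified unit is compensated by two further units.

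Start with the $K\times K$ matrix $R=0$ and a queue of requests $(i,+1,i)$, one for each class $i$. Repeat the following until the queue is empty.

1. Remove the first request $(i,s,j)$ and add $s$ to $R_{ij}$.
2. Take the earliest unused labelled unit of true class $j$. Let $l$ be its predicted class.
3. If $l\ne j$, append the requests $(i,s,j)$ and $(i,-s,l)$.

Let $\tau$ be the largest index of a unit that was used.

**Lemma 1.** *There are $C,c>0$ such that $\Pr(\tau>r)\le Ce^{-cr}$ for all $r$. Moreover, $E[R]=P^{-1}$.*

A single run uses few units and is noisy. We therefore average over all orderings of the test set, which is Rao–Blackwellisation:
$$\hat M=E\big[R\,1\{\tau\le n\}\,\big|\,(n_{ij})\big].$$

We also add a leave-one-out control variate. Let $\Gamma=D^{-1}\Sigma'P^{-1}$, regarded as a function of the cell probabilities $\alpha_ip_{ij}$ and of $\beta'$. Let $\hat\Gamma_{-k}$ be its value at $\hat\beta'$ and the cell frequencies of the test set without unit $k$. Set it to zero if this requires division by zero. The *branching estimator* and its *extended* version are
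$$\hat\alpha'_{br}=\hat\beta'\hat M+\frac1n\sum_{k=1}^n(e_{Z_k}-\hat\beta)\hat\Gamma_{-k},\qquad \tilde\alpha'_{br}=\hat\alpha'_{br}+\hat\beta'R\,1\{\tau>n\}.\tag{3}$$
The extended version needs $\max(n,\tau)$ labels. Since $\tau$ depends only on the labelled units, any extension is made once, at time 0, and serves all later periods.

**Theorem 1.** *Let $K\ge2$. The following hold with constants that depend on $\alpha$ and $P$.*

*(a) The bias of $\hat\alpha'_{br}$ is $O(e^{-cn})$. The estimator $\tilde\alpha'_{br}$ is exactly unbiased for all $n$ and $N$, and its expected number of extra labels is $O(e^{-cn})$.*

*(b) Both estimators have covariance matrix*
$$\frac{V^*}{n}+O\Big(\frac1{n^2}+\frac1N\Big).$$

*(c) If all $p_{ij}$ and $\alpha_i'$ are positive, then $V^*/n$ is the Cramér–Rao bound for $\alpha'$ when $\beta$ and $\beta'$ are known.*

Proof: See Appendix.

By (c) and the local asymptotic minimax theorem [15, Theorem 8.11], the leading term of the mean squared error cannot be lowered uniformly on any neighbourhood of the parameter. The next result gives the gain over the existing estimators.

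**Proposition 1.** *For $K=2$ and $N=\infty$, the asymptotic variances of $\sqrt n(\hat\alpha'_m-\alpha')$ and $\sqrt n(\hat\alpha'_p-\alpha')$ are*
$$V_m=V^*+\frac{(v'-v)^2}{bJ^2},\qquad V_p=V^*+\frac{v'^2}{bJ^2}.\tag{4}$$

Proof: See Appendix.

Since $v'-v=(\alpha'-\alpha)(\sigma_1^2-\sigma_0^2)$, the mixed estimator is inefficient whenever $\alpha'\neq\alpha$ and $p_{00}\ne p_{11}$. When $v>2v'$ it is even worse than the misclassification estimator, so the general dominance claimed in [5] does not hold. In comparing (4) with Eq. (5) of [5], note that the latter omits the factor 2 on the covariance in Eq. (20) there.

In the web shop example, $V_m=0.160$, $V_p=0.060$ and $V^*=0.045$. When $p_{00}$ and $p_{11}$ are close, the gain is mainly in the bias.

## 4. Minimum-bias estimator

We now ask how small the bias can be if the test set cannot be extended. Let $K=2$ and $N=\infty$, and fix $\beta\in(0,1)$ and $\beta'\ne\beta$. The unknowns are the calibration probabilities $q_j=\Pr(Y=1\mid Z=j)$. In this section the classifier need only be better than chance, that is, $q_1>q_0$. Since $J=b(q_1-q_0)/(\alpha(1-\alpha))$, we have
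$$\alpha=\beta_0q_0+\beta_1q_1,\qquad \alpha'=\alpha+\gamma\,\frac{\alpha(1-\alpha)}{q_1-q_0},\qquad \gamma=\frac{\beta'-\beta}{b}.\tag{5}$$

We measure the quality of the classifier by the arcsine effect size [16]. Write $q_j=\sin^2(\theta_j/2)$ with $\theta_j\in[0,\pi]$. For $0<h<\pi$, let
$$\Theta_h=\{(q_0,q_1):\theta_1-\theta_0\ge h\}.$$

To define the exponent, put
$$\varphi(y)=\tfrac12\log\big(1+4b\sinh^2(y/2)\big),$$
and let $f:(-\frac12,\frac12)\to\mathbb R$ be the inverse of $\varphi'$. For $0<A<\frac12$ and $B>A$, define
$$G(\omega)=\frac2\pi\sqrt{(\omega^2+A^2)(\omega^2+B^2)}\int_0^A\frac{a\,f(a)\,da}{(a^2+\omega^2)\sqrt{(A^2-a^2)(B^2-a^2)}}.\tag{6}$$
Exactly one pair $(A,B)$ satisfies $G(0)=\pi$ and $G(\infty)=\pi-h$ (Lemma 4 in the Appendix). For this pair, set
$$\mathcal E=\mathcal E(\beta,h)=\int_0^\infty\big(G(\omega)-G(\infty)\big)\,d\omega\in(0,\infty).\tag{7}$$

**Theorem 2.** *Let $0<h<\pi$.*

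*(a) Every sequence of estimators with $\sup|T_n|\le e^{o(n)}$ satisfies*
$$\sup_{\Theta_h}|E[T_n]-\alpha'|\ge e^{-n\mathcal E-o(n)}.$$

*(b) There are estimators $T_n$, bounded by a power of $n$, such that uniformly on $\Theta_h$*
$$|E[T_n]-\alpha'|\le e^{-n\mathcal E+o(n)},\qquad E[(T_n-\alpha')^2]=\frac{V^*}{n}+O\Big(\frac1{n^2}\Big).$$

*(c) As $h\to0$, we have $\mathcal E(\beta,h)\sim\frac{\pi^2}{8}\beta(1-\beta)h^2$.*

Proof: See Appendix.

Part (a) covers all estimators with values in $[0,1]$. It also covers the estimators of Sections 2 and 3 that use $n$ labels (set to zero where undefined), and their jackknife and bootstrap corrections of any fixed order. Part (b) shows that requiring efficiency does not lower the exponent.

On $\Theta_h$ we have $q_1-q_0\ge\sin^2(h/2)$. Hence $\alpha'\in[0,1]$ throughout $\Theta_h$ if $|\beta'-\beta|\le b\sin^2(h/2)$. For larger shifts the theorem still holds for the function (5), but excluding the points with $\alpha'\notin[0,1]$ might allow a larger exponent. For $\beta=\frac12$, the proof of (a) uses only classifiers with $p_{00}=p_{11}>\frac12$.

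**Table 1.** Estimators under prior probability shift, for $K=2$ and $N=\infty$

| Estimator | Bias | Asymptotic variance |
|---|---|---|
| Misclassification | order $1/n$ | $V^*+v'^2/(bJ^2)$ |
| Mixed | order $1/n$ | $V^*+(v'-v)^2/(bJ^2)$ |
| Branching | $O(e^{-cn})$ | $V^*$ |
| Extended branching | $0$ | $V^*$ |
| Minimum-bias | $e^{-n\mathcal E+o(n)}$ in the worst case on $\Theta_h$ | $V^*$ |

## 5. Conclusion and discussion

Both parts of the main theorem of [5] can be improved at once. For any number of classes, the variance can be lowered to the Cramér–Rao bound while the bias is made exponentially small, or zero with an extendable test set. For two classes and a fixed test set, the best worst-case exponent is (7).

The branching estimator has no tuning parameters. The matrix $\hat M$ can be replaced by an average over $L$ random orderings, which leaves the bias unchanged and adds $O(1/L)$ to the variance. We do not claim that its exponent $c$ is optimal. The estimator of Theorem 2 depends on $h$ and is meant to establish the limit, not for routine use.

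Like the mixed estimator, our estimators can fall outside $[0,1]$, and they rely on error rates that stay constant over time. The exact exponent for more than two classes, or for $N$ comparable to $n$, remains open.

## Appendix

Throughout, $C$ and $c$ are positive constants that may change from line to line. They do not depend on the sample sizes.

### Preliminaries

**Proof of Lemma 1.** Given the earlier steps, a request for class $j$ sees a predicted class with law $P_j$. Let $S$ be the number of requests served. The event $S>r$ requires more than $(r-K)/2$ errors in the first $r$ steps. Each step is an error with conditional probability at most $\max_i(1-p_{ii})<\frac12$. So $S$ has an exponential tail.

If $\tau>r$, then either $S>r\min_i\alpha_i/2$, or some class occurs fewer than $r\min_i\alpha_i/2$ times among the first $r$ units. Both events have exponentially small probability.

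Since $\sum_{ij}|R_{ij}|\le S\le\tau$, all moments of $R$ are finite. Let $M_j$ be the expected contribution to row $i$ of a request $(i,+1,j)$ and all its descendants. It does not depend on $i$. Conditioning on the first predicted class gives
$$M_j=e_j+\sum_lp_{jl}(M_j-M_l).$$
Thus $\sum_lp_{jl}M_l=e_j$. Row $i$ of $E[R]$ is $M_i$, so $P\,E[R]=I$. ∎

Theorem 2 needs two standard facts about unbiased estimators of polynomials. For complex $q=\sin^2(\theta/2)$ we have
$$|q|+|1-q|=\cosh(\operatorname{Im}\theta).\tag{8}$$
Let $F(q_0,q_1)$ be a real polynomial of degree at most $m_j$ in $q_j$. Let $U_{m_0,m_1}F$ be the unique function of two independent $\mathrm{Bin}(m_j,q_j)$ counts that has mean $F$.

**Lemma 2.** *(a) With $y_j=|\operatorname{Im}\theta_j|$,*
$$|U_{m_0,m_1}F|\le(m_0+1)(m_1+1)\sup_{\theta_0,\theta_1\in\mathbb C}\frac{|F|}{\cosh^{m_0}y_0\,\cosh^{m_1}y_1}.$$

*(b) If $a_{il}$ are the Taylor coefficients of $F$ at the true $(q_0,q_1)$, then*
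$$\operatorname{Var}(U_{m_0,m_1}F)=\sum_{i+l\ge1}a_{il}^2\,\frac{[q_0(1-q_0)]^i\,[q_1(1-q_1)]^l}{\binom{m_0}i\binom{m_1}l}.$$

**Proof.** (a) In one variable, let $U(i)$ be the value of the estimator at the count $i$, and put $q=w/(1+w)$. Then
$$(1+w)^mF=\sum_iU(i)\binom miw^i,\qquad |1+w|\cosh y=1+|w|.$$
Now use Cauchy's estimate and $\inf_{r>0}(1+r)^mr^{-i}\le(m+1)\binom mi$. In two variables, apply this on a product of circles.

(b) Average the products of $i$ distinct centred Bernoulli variables from the first sample and $l$ from the second. This gives the unbiased estimator of the $(i,l)$ Taylor monomial. These averages are orthogonal, and their second moments are the displayed fractions. ∎

### Branching estimator

**Proof of Theorem 1.** (a) The vector $e_{Z_k}-\hat\beta$ has mean zero and is independent of $\hat\Gamma_{-k}$. By Lemma 1,
$$E[\hat\alpha'_{br}]=\beta'P^{-1}-\beta'E[R\,1\{\tau>n\}],\qquad E[\tilde\alpha'_{br}]=\beta'P^{-1}.\tag{9}$$
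Both $E[\tau1\{\tau>n\}]$ and $E[(\tau-n)_+]$ are $O(e^{-cn})$, which proves (a).

(b) The two estimators differ by an exponentially small amount in $L^2$, so it suffices to treat $\hat\alpha'_{br}$.

*Step 1: comparison with $\hat P^{-1}$.* Let $\Omega$ be the event that every $n_{ij}/n$ is within a small fixed distance of $\alpha_ip_{ij}$. Its complement has exponentially small probability. On $\Omega$, each cell with $p_{ij}>0$ contains at least $cn$ units, and $\hat p_{ii}\ge\frac12+c$. The other cells are almost surely empty.

Given the counts, the procedure samples without replacement within each true class. Consider a history of $r\le\epsilon n$ steps that uses cell $(i,j)$ exactly $x_{ij}$ times, where $\epsilon$ is a small constant. In terms of falling factorials, its conditional probability on $\Omega$ is
$$\frac{\prod_{ij}(n_{ij})_{x_{ij}}}{\prod_i(n_{i+})_{x_{i+}}}=e^{O(r^2/n)}\prod_{ij}\hat p_{ij}^{\,x_{ij}}.\tag{10}$$
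The last product is its probability under sampling with replacement. Under that scheme, the proof of Lemma 1 shows that $R$ has mean $\hat P^{-1}$ and that $S$ has an exponential tail, uniformly on $\Omega$.

For small $\epsilon$, the runs of length at most $\epsilon n$ therefore contribute at most
$$C\sum_{r\le\epsilon n}re^{-cr}\big(e^{Cr^2/n}-1\big)=O(1/n)$$
to $\hat M-\hat P^{-1}$. By (10) with $r=\lfloor\epsilon n\rfloor$, longer runs have exponentially small probability under both schemes. They contribute an exponentially small amount, since the entries of $R1\{\tau\le n\}$ are bounded by $n$. Hence $\hat M=\hat P^{-1}+O(1/n)$ on $\Omega$.

*Step 2: linearisation.* Let $N=\infty$, and put $\xi=(\alpha'_Y/\alpha_Y)(e_Z-P_Y)$. Row $j$ of $\Sigma_i$ is $p_{ij}(e_j-P_i)$, so $E[\xi\mid Z]=e_ZD^{-1}\Sigma'$. Also $\beta D^{-1}\Sigma'=0$. Define
$$\psi=-(\xi-E[\xi\mid Z])P^{-1}=-\xi P^{-1}+(e_Z-\beta)\Gamma.\tag{11}$$
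Then $E[\psi\mid Z]=0$ and $E[\psi^\top\psi]=V^*$.

Let bars denote test set averages, and let $\delta$ be the norm of the error in the cell frequencies. Then $E[\delta^4]=O(n^{-2})$. On $\Omega$, Taylor expansion gives
$$\beta'\hat P^{-1}=\alpha'-\bar\xi P^{-1}+O(\delta^2).$$
Each $\hat\Gamma_{-k}$ is within $O(1/n)$ of the value for the full test set, which is $\Gamma+O(\delta)$. Off $\Omega$, the estimator is bounded by a power of $n$, because a nonzero integer determinant has modulus at least 1. Therefore
$$\hat\alpha'_{br}=\alpha'+\bar\psi+\rho,\qquad E\|\rho\|^2=O(n^{-2}).\tag{12}$$

*Step 3: the cross term.* Multiply the law of $(Y,Z)$ by $1+t\psi_l$, where $\psi_l$ is a coordinate of $\psi$, and keep $\beta'$ fixed. This leaves $\beta$ unchanged, so (9) holds for all small $t$. We differentiate its first identity at $t=0$.

The left side gives $nE[\bar\psi_l\hat\alpha'_{br}]$. The term $\beta'P^{-1}$ gives $-E[\psi_l\xi]P^{-1}=E[\psi_l\psi]$. The last term gives
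$$-\beta'E\Big[R\,1\{\tau>n\}\sum_{k\le\tau}\psi_l(Y_k,Z_k)\Big]=O(e^{-cn}).$$
Here differentiation under the expectation is allowed because $\tau$ is a stopping time with an exponential tail. It follows that $E[\bar\psi^\top\rho]=O(e^{-cn})$. With (12) and part (a), this proves (b) for $N=\infty$.

*Step 4: finite $N$.* Given the test set, (3) is affine in each of the independent vectors $\hat\beta$ and $\hat\beta'$. Its conditional mean is therefore the estimator for $N=\infty$. Its coefficients are bounded on $\Omega$ and polynomially bounded elsewhere, so its expected conditional covariance is $O(1/N)$.

(c) When $\beta$ is known, the scores are the functions $g(Y,Z)$ with $E[g\mid Z]=0$. As in Step 3, the derivative of $\beta'P^{-1}$ along $g$ is $E[g\psi]$. The coordinates of $\psi$ are themselves scores. So $\psi$ is the efficient influence function, and the bound is $E[\psi^\top\psi]/n$. This argument needs $P$ to be invertible, but not $p_{ii}>\frac12$. ∎

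**Proof of Proposition 1.** We take class-1 entries throughout. By (11), the influence function of $\hat\alpha_p'$ is $\psi-v'(Z-\beta)/(bJ)$.

When $\alpha'=\alpha$, we have $-\xi/J=Y-\alpha-(Z-\beta)/J$. In that case $\psi$ reduces to $Y-E[Y\mid Z]$, which is the influence function of $\hat\alpha_c$. Hence $\hat\alpha_c-\hat\alpha_p$ has influence function $v(Z-\beta)/(bJ)$, and $\hat\alpha_m'$ has influence function
$$\psi+(v-v')(Z-\beta)/(bJ).$$
Since $\psi$ is uncorrelated with $Z$, (4) follows. ∎

### Minimum-bias estimator

The lower bound applies the maximum principle on a complex curve of parameters. Complex analysis has been used for a related trade-off between the bias and the size of an estimator in [17]. The upper bound uses the classical construction of an entire function from a prescribed density of zeros [18]. Both the curve and the density come from $G$.

We first record some properties of $f$. We have
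$$2\varphi(y)=\log(\beta_0+\beta_1e^y)+\log(\beta_0+\beta_1e^{-y}),$$
so $\varphi''>0$. Thus $f$ is odd, analytic and increasing, with $f(a)=a/b+O(a^3)$. The identity
$$\frac{\tanh(y/2)}{\varphi'(y)}=2+\frac{1-4b}{2b\cosh^2(y/2)}$$
shows that
$$\frac{\tanh(f(a)/2)}{a}\ \text{ is nonincreasing and at least 2 on }(0,\tfrac12).\tag{13}$$
Put $I(a)=\int_0^af=af(a)-\varphi(f(a))$.

Split $f=f_0+f_1$ so that $\beta_0\sinh f_0=\beta_1\sinh f_1$. Explicitly,
$$e^{2f_j}=\frac{\beta_j+\beta_{1-j}e^{f}}{\beta_j+\beta_{1-j}e^{-f}}.$$
The $f_j$ are odd, analytic and positive for $a>0$. They satisfy
$$\beta_0\cosh f_0+\beta_1\cosh f_1=e^{\varphi(f)},\qquad \beta_j\sinh f_j=a\,e^{\varphi(f)}.\tag{14}$$
For the first identity, square the left side and subtract $(\beta_0\sinh f_0-\beta_1\sinh f_1)^2=0$. The second follows by differentiating the first.

Let $G_g$ be (6) with $g$ in place of $f$. It is analytic for $\operatorname{Re}\omega>0$, with the root taken positive for $\omega>0$. Thus $G=G_{f_0}+G_{f_1}$. Write $\eta(s)=-\operatorname{Im}G(is)$.

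**Lemma 3.** *Let $0<A<\frac12$, $B>A$ and $g\in\{f,f_0,f_1\}$. Then $G_g$ is continuous on $\operatorname{Re}\omega\ge0$ and equals $G_g(\infty)+O(|\omega|^{-2})$ at infinity. It is positive and strictly decreasing on $[0,\infty)$. On the imaginary axis:*

- *$\operatorname{Im}G_g(is)=-g(s)$ for $0\le s\le A$;*
- *$\operatorname{Re}G_g(is)=0$ for $A\le s\le B$;*
- *$G_g(is)\in[0,G_g(\infty)]$ for $s\ge B$.*

*Moreover, $\operatorname{Re}G(is)\ge0$ and $0\le\eta(s)\le f(A)$ for $s\ge0$, and $\operatorname{Re}G(is)=G(0)+O(s^2)$. The integral in (7) equals $\int_0^B\eta$.*

**Proof.** Let $\chi(a)=ag(a)/\sqrt{B^2-a^2}$. This function is even and analytic near $[-A,A]$. We have
$$\frac2\pi\int_0^A\frac{da}{(a^2+\omega^2)\sqrt{A^2-a^2}}=\frac1{\omega\sqrt{\omega^2+A^2}}.$$
So, near the segment $i[-A,A]$,
$$G_g(\omega)=ig(i\omega)+\frac2\pi\sqrt{(\omega^2+A^2)(\omega^2+B^2)}\int_0^A\frac{\chi(a)-\chi(i\omega)}{a^2+\omega^2}\,\frac{da}{\sqrt{A^2-a^2}}.$$
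The last integral is even and analytic in $\omega$. It is real on the segment, and nonnegative there for $g=f$, because $\chi$ is then increasing on $[0,A]$. This gives continuity and all the claims for $s\le A$.

The other claims about $G_g$ follow directly from (6). The factor $\sqrt{(\omega^2+A^2)(\omega^2+B^2)}/(a^2+\omega^2)$ decreases for $\omega>0$. At $\omega=is$ it lies in $-i[0,\infty)$ for $A<s\le B$, and in $[0,1]$ for $s\ge B$.

For $A<s<B$, substitute $x=a^2$ and use $B^2-s^2\le B^2-x$. This gives
$$\eta(s)\le\frac{f(A)}\pi\int_{-\infty}^{A^2}\frac{\sqrt{s^2-A^2}\,dx}{(s^2-x)\sqrt{A^2-x}}=f(A).$$
For the last claim, rotate the path in (7) to the imaginary axis and take real parts. ∎

**Lemma 4.** *For each $h\in(0,\pi)$, exactly one pair $(A,B)$ has $G(0)=\pi$ and $G(\infty)=\pi-h$. For this pair, $\operatorname{Re}G(is)\le\pi$ for all $s\geq0$.*

**Proof.** Put $\kappa=A/B$ and $\Delta=(1-\kappa^2\sin^2t)^{1/2}$. Then
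$$G(0)=\frac2\pi\int_0^{\pi/2}\frac{f(A\sin t)}{\Delta\sin t}\,dt,\qquad G(\infty)=\frac{2\kappa}\pi\int_0^{\pi/2}\frac{f(A\sin t)\sin t}{\Delta}\,dt.\tag{15}$$
For fixed $\kappa\in(0,1)$, the value $G(0)$ increases with $A$, starting from 0. It exceeds $\pi$ for $A$ near $\frac12$, because $f(a)\ge2\operatorname{artanh}(2a)$ by (13) and $\int_0^{\pi/2}\operatorname{artanh}(\sin t)/\sin t\,dt=\pi^2/4$. So $G(0)=\pi$ defines a smooth curve $A(\kappa)$.

From (15),
$$\partial_\kappa G(0)=\kappa\,\partial_\kappa G(\infty)>0,\qquad 0<\partial_AG(\infty)\le\kappa\,\partial_AG(0).$$
Along the curve, therefore, $dG(\infty)/d\kappa\ge(1-\kappa^2)\partial_\kappa G(\infty)>0$.

As $\kappa\to0$, we have $G(\infty)\le\kappa\pi\to0$. As $\kappa\to1$, we have $A(\kappa)\to0$, because the first integral in (15) diverges for fixed $A$. The ratio $(1-\kappa\sin^2t)/\Delta$ is at most 1 and tends to $\cos t$, so
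$$\pi-G(\infty)=\frac2\pi\int_0^{\pi/2}\frac{f(A\sin t)}{\sin t}\,\frac{1-\kappa\sin^2t}{\Delta}\,dt\sim\frac{2A}{\pi b}\to0.\tag{16}$$
This proves existence and uniqueness.

By Lemma 3, the last claim only needs proof at points $s_0\in(0,A)$. Let $L=s_0/\tanh(f(s_0)/2)>s_0$, and define
$$X(\omega)=\pi-G(\omega)-2\arctan(\omega/L),\qquad \Xi(\lambda)=X(\sqrt\lambda)\,\frac{\sqrt{\lambda+L^2}}{\lambda}.$$
For $s<L$ we have $\operatorname{Im}X(is)=\eta(s)-2\operatorname{artanh}(s/L)$. By (13) and $\eta\le f(A)$, this is nonnegative for $s\le s_0$ and nonpositive for $s_0\le s<L$. For $s>L$ we have $\operatorname{Re}X(is)=-\operatorname{Re}G(is)\le0$. Consequently, $\operatorname{Im}\Xi(x+i0)$ is nonpositive for $-s_0^2<x<0$ and nonnegative for $x<-s_0^2$.

The function $\Xi$ is analytic off $(-\infty,0]$ and real on $(0,\infty)$. It is $O(|\lambda|^{-1/2})$ at 0 and at infinity, and has continuous boundary values elsewhere. Cauchy's formula gives
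$$\Xi(\lambda)=\frac1\pi\int_{-\infty}^0\frac{\operatorname{Im}\Xi(x+i0)}{x-\lambda}\,dx.$$
The numerator is smooth near $-s_0^2$ and vanishes there, so the formula extends to $\lambda=-s_0^2$. At that point the integrand is nonpositive. Hence $\pi-\operatorname{Re}G(is_0)=X(is_0)\ge0$. ∎

**Lemma 5.** *Take $(A,B)$ from Lemma 4. For all large real $m$ there is a real even trigonometric polynomial $W(t)=\sum_{|k|\le d}w_ke^{ikt}$, with $d=\lceil mA\rceil$, such that*
$$W(0)=1,\qquad |w_k|\le m^Ce^{-mI(|k|/m)},\qquad \sup_{[h,2\pi-h]}|W|\le m^Ce^{-m\mathcal E}.$$

**Proof.** Let $z=\pi-G$ and $\nu(s)=\operatorname{Re}z(is)/\pi$. By Lemmas 3 and 4, we have $0\le\nu\le1$, $\nu=1$ on $[A,B]$, $\nu(s)=O(s^2)$ and $\nu(\infty)=h/\pi$. The function $z$ is bounded, and real for $\omega>0$. Poisson's formula therefore gives $z(\omega)=\int_0^\infty2\omega\nu(s)(s^2+\omega^2)^{-1}ds$. Integrating in $\omega$,
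$$\int_0^\infty\log|1+\omega^2/s^2|\,\nu(s)\,ds=\operatorname{Re}\int_0^\omega z.\tag{17}$$

Put $\mu(y)=\int_0^y\nu(s/m)\,ds$. For $j\geq1$, let $x_j$ be the least positive integer with $\mu(x_j)\ge j$. Then $x_1\ge cm^{2/3}$, and every integer in $[mA+1,mB]$ is one of the $x_j$. The number of $x_j\le y$ is $\lfloor\mu(\lfloor y\rfloor)\rfloor$, which differs from $\mu(y)$ by at most $\min(2,y)$.

Let $H_0(\zeta)=\prod_j(1-\zeta^2/x_j^2)$. For $\operatorname{Im}\zeta\ge1$, integration by parts and (17) give
$$\Big|\log|H_0(\zeta)|-m\operatorname{Re}\int_0^{-i\zeta/m}z\Big|\le\int_0^\infty\min(2,y)\Big|\frac1{y-\zeta}+\frac1{y+\zeta}-\frac2y\Big|\,dy\le C\log(1+|\zeta|).$$
The zeros are real, so $|H_0(x+iy)|$ increases with $|y|$. Since $z-h=O(|\omega|^{-2})$, it follows that $H_0$ has exponential type at most $h$. Integrating $z$ first along the imaginary axis and then horizontally, with $\operatorname{Re}z\le\pi$, we also get
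$$|H_0(x+i)|\le(2+|x|)^C\exp\Big(-m\int_0^{|x|/m}\eta\Big).$$

Obtain $H$ from $H_0$ by deleting a fixed, sufficiently large number of its first factors. For large $m$ these have $x_j\le mB$, so each has modulus at least $c(1+x^2)/m^4$ at $x+i$. Thus, for real $x$,
$$|H(x)|\le|H(x+i)|\le\frac{m^C}{1+x^2}\exp\Big(-m\int_0^{|x|/m}\eta\Big).\tag{18}$$

By the Paley–Wiener theorem, the Fourier transform of $H$ is continuous and vanishes outside $(-h,h)$. Poisson summation gives
$$\sum_{k\in\mathbb Z}H(k)e^{ikt}=0\qquad\text{for }t\in[h,2\pi-h].$$
The terms with $d<|k|\le mB$ vanish. By (18) and Lemma 3, those with $|k|>mB$ total at most $m^Ce^{-m\mathcal E}$ in modulus. Since $\eta=f$ on $[0,A]$, the sum over $|k|\le d$ satisfies both required bounds.

It remains to normalise. We have $H(0)=1$ and $H(k)>0$ for $|k|<x_1$. By (18), the other terms total at most $m^Ce^{-cm^{1/3}}$ in modulus. So the sum over $|k|\le d$ is at least $\frac12$ at $t=0$, and we divide by that value. ∎

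**Proof of Theorem 2(a).** Take any pair $(A,B)$ with $G(0)>\pi$ and $G(\infty)\le\pi-h$, and put $\mathcal E_1=\int_0^B\eta$. Such pairs exist arbitrarily close to the pair of Lemma 4: decrease $\kappa$ slightly along the curve $A(\kappa)$, and then increase $A$ slightly. By dominated convergence, $\mathcal E_1$ is then arbitrarily close to $\mathcal E$. So it suffices to rule out
$$\sup_{\Theta_h}|E[T_n]-\alpha'|\le e^{-n\mathcal E_1}\quad\text{for infinitely many }n.\tag{19}$$

The function
$$\Phi_n=(q_1-q_0)(E[T_n]-\alpha)-\gamma\alpha(1-\alpha)$$
is a polynomial in $(q_0,q_1)$. By (5), it equals $q_1-q_0$ times the bias on $\Theta_h$. By (8), for complex arguments,
$$|\Phi_n|\le e^{o(n)}\big(\beta_0\cosh\operatorname{Im}\theta_0+\beta_1\cosh\operatorname{Im}\theta_1\big)^{n+2}.\tag{20}$$

Restrict $\Phi_n$ to the curve $\theta_0=G_{f_0}(\omega)$, $\theta_1=\pi-G_{f_1}(\omega)$. Each $q_j$ is then an entire function of $G_{f_j}^2$. So by (6), $\Phi_n$ is an analytic function of $\lambda=\omega^2$ on
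$$\mathcal D=\mathbb C\setminus\big((-\infty,-B^2]\cup[-A^2,0]\big).$$

Now let $u=\operatorname{Re}\big[\omega G(\omega)-\int_0^\omega G\big]$. It is continuous on the closed half-plane, tends to $-\mathcal E_1$ at infinity, and is invariant under conjugation of $\omega$. The bracket has constant imaginary part on $i[A,B]$. By Schwarz reflection, $u$ is therefore a harmonic function of $\lambda$ on $\mathcal D$. Its boundary values are $u(is)=s\eta(s)-\int_0^s\eta$. We compare them with $\log|\Phi_n|$ for $n$ as in (19).

- For $s\le A$, we have $u=\varphi(f(s))$ and $|\operatorname{Im}\theta_j|=f_j(s)$. By (14) and (20), $\log|\Phi_n|\le nu+o(n)$.
- For $B\le s\le\infty$, we have $u=-\mathcal E_1$. The $\theta_j$ lie in $[0,\pi]$, and $\theta_1-\theta_0\ge\pi-G(\infty)\ge h$. By (19), $\log|\Phi_n|\le nu$.

By the maximum principle, $\log|\Phi_n|\le nu+o(n)$ on $\mathcal D$.

Since $G(0)>\pi>G(\infty)$, there is an $\omega_0>0$ with $G(\omega_0)=\pi$. There $u<0$, because $G$ is strictly decreasing. So $\Phi_n\to0$ at this point along the subsequence. But $\theta_0=\theta_1\in(0,\pi)$ there, so $\Phi_n=-\gamma q_0(1-q_0)$ is nonzero and independent of $n$. This is a contradiction. ∎

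**Proof of Theorem 2(b).** Let $n$ be large, $\epsilon=1/\log n$ and $m=(1-\epsilon)n$. Take $W$ from Lemma 5.

*Step 1: a polynomial close to $\alpha'$.* We have $1-W(t)=2\sum_{l\ge1}w_l(1-\cos lt)$ and
$$(1-\cos lt)\cot(t/2)=2\sum_{k=1}^{l-1}\sin kt+\sin lt.$$
Hence
$$(1-W(t))\cot(t/2)=\sum_{k=1}^ds_k\sin kt,\qquad |s_k|\le n^Ce^{-mI(k/m)}.\tag{21}$$
Define
$$F_k=2\gamma\alpha(1-\alpha)\cos(k\theta_0)\frac{\sin k\theta_1}{\sin\theta_1},\qquad F=\alpha+\sum_{k=1}^ds_kF_k.$$
Each $F_k$ is a polynomial of degree at most $k+2$ in each $q_j$. Put $\widetilde W(t)=W(t)\cot(t/2)$. From (5), (21) and the identity
$$\frac{\sin\theta_1}{q_1-q_0}=\cot\frac{\theta_1-\theta_0}2+\cot\frac{\theta_1+\theta_0}2,$$
we obtain
$$\alpha'-F=\gamma\alpha(1-\alpha)\,\frac{\widetilde W(\theta_1-\theta_0)-\widetilde W(2\pi-\theta_1-\theta_0)}{\sin\theta_1}.$$

On $\Theta_h$, both arguments of $\widetilde W$ lie in $[h,2\pi-h]$. They differ by $2(\pi-\theta_1)$, and $(\pi-\theta_1)/\sin\theta_1$ is bounded near $[h,\pi]$. So $|\alpha'-F|\le C\sup|\widetilde W'|$, with the supremum taken over the segment between the arguments. The same bound holds at complex points near $\Theta_h$.

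The function $W$ is a polynomial of degree at most $n$ in $\cos t$. By the Bernstein–Walsh inequality, $|W|\le n^Ce^{-m\mathcal E+Cn\sqrt\delta}$ within complex distance $\delta$ of $[h,2\pi-h]$. Apply Cauchy's estimate, first with $\delta=n^{-2}$ and then with a small fixed $\delta$. This gives
$$|\alpha'-F|\le n^Ce^{-m\mathcal E}\ \text{ on }\Theta_h,\qquad |\alpha'-F|\le e^{-cn}\ \text{ on a fixed complex neighbourhood of }\Theta_h.\tag{22}$$
It remains to estimate $F$ efficiently and without bias.

Given the column totals, the counts $n_{1j}$ are independent $\mathrm{Bin}(n_{+j},q_j)$ variables. Let
$$\Lambda(x)=\sup_{y\geq0}(xy-\log\cosh y)=x^2/2+O(x^4).$$
With $y_j=|\operatorname{Im}\theta_j|$ we have $|F_k|\le Cke^{(k+2)(y_0+y_1)}$. So for $k+2\le m_j\le n$, Lemma 2(a) gives
$$|U_{m_0,m_1}F_k|\le n^C\exp\sum_jm_j\Lambda\Big(\frac{k+2}{m_j}\Big).\tag{23}$$

*Step 2: the terms with $k>n^{3/4}$.* Put $a=k/n\le A$ and $r_j=\beta_j\cosh f_j(a)\,e^{-\varphi(f(a))}$. By (14), $r_0+r_1=1$ and $a/r_j=\tanh f_j(a)$. The $r_j$ stay away from 0, and the $a/r_j$ stay away from 1. We have
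$$r_j\Lambda(a/r_j)=af_j(a)-r_j\log\cosh f_j(a),$$
and so
$$\sum_jr_j\Lambda(a/r_j)+\sum_jr_j\log(r_j/\beta_j)=af(a)-\varphi(f(a))=I(a).\tag{24}$$

Choose integers $m_j=nr_j+O(1)$ with sum $n$, and let
$$\hat F_k=\frac{1\{n_{+1}=m_1\}}{\Pr(n_{+1}=m_1)}\,U_{m_0,m_1}F_k.$$
This is a statistic, because $\beta$ is known, and it has mean $F_k$. By (23), (24) and Stirling's formula, $|\hat F_k|\le n^Ce^{nI(k/n)}$.

The derivative of $x\mapsto xI(k/x)$ is $-\varphi(f(k/x))\le-ck^2/n^2$ on $[m,n]$. So (21) gives $|s_k\hat F_k|\le n^Ce^{-c\epsilon k^2/n}$, and
$$\sum_{k>n^{3/4}}|s_k|\big(1+|\hat F_k|\big)\le e^{-n^{2/5}}.\tag{25}$$

*Step 3: the remaining terms.* Let $F^\circ=\alpha+\sum_{k\le n^{3/4}}s_kF_k$, and now put $m_j=\lceil m\beta_j\rceil$. For $k\le n^{3/4}$, both $mI(k/m)$ and the sum in (23) equal $k^2/(2mb)+O(1)$. Hence $|U_{m_0,m_1}F^\circ|\le n^C$.

Let $\Omega$ be the event that $m_j\le(1-\epsilon/2)n_{+j}$ for $j=0,1$. Then $\Pr(\Omega^c)\le2e^{-c\epsilon^2n}$. On $\Omega$, the statistic $\hat F^\circ=U_{n_{+0},n_{+1}}F^\circ$ is an average of $U_{m_0,m_1}F^\circ$ over subsamples, so it is also bounded by $n^C$. Define
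$$T_n=\frac{1_\Omega}{\Pr(\Omega)}\hat F^\circ+\sum_{k>n^{3/4}}s_k\hat F_k.$$
Then $|T_n|\le n^C$ and $E[T_n]=F$. The bias bound follows from (22).

*Step 4: the mean squared error.* Condition on column totals in $\Omega$, and apply Lemma 2(b) to $\hat F^\circ$. Each term is at most $(1-\epsilon/2)^{i+l}$ times the corresponding term for the sizes $m_0,m_1$. Those terms sum to at most $n^C$. So the terms with $i+l\ge\log^3n$ total at most $n^Ce^{-(\log n)^2/2}$.

For $i+l<\log^3n$, the Taylor coefficients of $F^\circ$ and $\alpha'$ differ by at most $e^{-n^{1/3}}$. To see this, apply Cauchy's estimate twice.

- For $F-\alpha'$, use (22) on a polydisc of fixed radius.
- For $F-F^\circ$, use (25) on a polydisc of radius $n^{-2}$. There $y_j=O(1/n)$ by (8), so $|F_k|\le Cn$.

The Taylor coefficients of $\alpha'$ of order $i+l\ge1$ are at most $C^{i+l}$ in modulus, uniformly on $\Theta_h$. So the terms with $2\le i+l<\log^3n$ total at most
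$$\sum_{2\le r<\log^3n}(r+1)(Cr/n)^r=O(n^{-2}).$$

Only the two first-order terms remain. Using $E[1_\Omega/n_{+j}]=1/(n\beta_j)+O(n^{-2})$, the bound on $\Pr(\Omega^c)$ and (25), we obtain
$$E[(T_n-\alpha')^2]=\frac1n\sum_j\Big(\frac{\partial\alpha'}{\partial q_j}\Big)^2\frac{q_j(1-q_j)}{\beta_j}+O(n^{-2})$$
uniformly on $\Theta_h$. The leading term is the Cramér–Rao bound in the parameters $(q_0,q_1)$. It equals $V^*/n$ by the proof of Theorem 1(c), and by continuity when some $q_j$ is 0 or 1. ∎

**Proof of Theorem 2(c).** As $h\to0$, the proof of Lemma 4 gives $A/B\to1$ and $A\to0$. By (16), $A\sim\pi bh/2$. By Lemma 3,
$$\mathcal E=I(A)+O\big((B-A)f(A)\big)\sim\frac{A^2}{2b}\sim\frac{\pi^2}{8}\,bh^2.\qquad∎$$
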